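# Extending the Horizon of Robust Linear Control

Claude

*Autonomous unpublished manuscript*

## Logarithmic Controller Order and Nearly Linear Synthesis Time at Fixed Dimension and Accuracy

**Abstract.** The Comprehensive Robust Counterpart of an affine output-feedback problem with horizon $T$ is a linear program with about $T^2$ variables. We show that this growth can be avoided when the size of a stage and the accuracy $\epsilon$ are fixed. We consider box uncertainty and linear constraints on individual stages, and allow each constraint to be violated by $\epsilon$ times its prescribed global sensitivity. For an arbitrary time-varying linear system, every feasible affine law can then be replaced with a controller having $O(\log T)$ states. If the data and the closed-loop responses of an optimal law are bounded by a polynomial in $T$, a randomized algorithm finds a nearly optimal law in $T\,\mathrm{polylog}\,T$ arithmetic operations. No controllability, observability or fading memory is assumed.

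The constants are very large, and the one in the order bound cannot be polynomial in $1/\epsilon$: a system with four states may require a controller of order $\exp(c\,\epsilon^{-1/3})$.

## 1. Introduction

This paper concerns the cost of designing and running a robust linear controller over a long horizon. We first recall where this cost comes from and what has been done about it.

*The synthesis problem.* Ben-Tal, Boyd and Nemirovski [5] introduced the Comprehensive Robust Counterpart (CRC). It enforces constraints on a normal range of the uncertain data and limits their violation outside that range. They showed that, when affine control laws are written in terms of *purified outputs*, the CRC of a finite-horizon control problem becomes an explicit convex program. They also named its bottleneck: the effort grows nonlinearly with the horizon $T$. Indeed, every control may depend on every earlier measurement, so a law has about $T^2$ coefficients. Two remedies have been developed.

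*A. Exploiting structure.* For state feedback, one can organize an optimization method so that an iteration costs $O(T^3)$ operations [12], or $O(T^2)$ operations for ellipsoidal disturbances [15]. Dynamic programming has been applied to output feedback with quadratic costs [7]. The methods of [12, 15] retain all coefficients of the law and therefore cannot be subquadratic.

*B. Restricting the memory.* One can truncate the closed-loop response [2, 9], use decision rules of fixed depth [13], or project the past onto a fixed family of filters [6]. Where guarantees relative to unrestricted linear controllers are available, they rely on decay of the response or on spectral assumptions. Such assumptions fail when, for example, disturbances accumulate early and the means to compensate for them become available much later. Even for state feedback, controllers with optimal peak-to-peak gain can have arbitrarily high order [10].

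*The goal* of this paper is to remove the bottleneck for general time-varying systems with partial, noisy measurements. For fixed stage size and accuracy, and with the tolerance specified in Section 2, we prove the following.

**I.** Controllers of order $O(\log T)$ are as good as arbitrary affine laws, whatever the matrices of the system.

**II.** A nearly optimal law can be computed in $T\,\mathrm{polylog}(T\Lambda)$ operations, where $\Lambda$ bounds the data and the responses of the laws with which we compete.

**III.** The accuracy cannot improve much with $T$. Already at accuracy of order $\log^{-3}T$, a controller may need on the order of $T/\log T$ states.

To our knowledge, neither a sublinear order bound nor a subquadratic algorithm was previously available in this generality. The results are asymptotic: our constants are iterated exponentials, and we do not propose the algorithm for practical use.

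The main step is geometric. The rows of a closed-loop response lie in a subspace of an $\ell_1$-sum which is cut out by a recurrence of bounded width. We prove that all such subspaces have, uniformly in their length, an almost isometric form of the *uniform approximation property* that Pełczyński and Rosenthal [16] established for $L_p$. This lets us replace each off-diagonal block of the response with one of bounded rank while keeping the system equations exact. Low rank is not a convex condition, so a second step is needed to turn this into a small linear program.

Section 2 states the results, and Section 3 proves the approximation property. Sections 4, 5 and 6 establish I, II and III, respectively.

## 2. The problem and the main results

### *2.1. The setup*

We write $[P,Q]$ and $[P;Q]$ for horizontal and vertical concatenation, and $\mathbf I$ for the identity. Consider the system

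$$x_0=0,\quad x_{t+1}=A_tx_t+B_tu_t+R_td_t,\quad y_t=C_tx_t+D_td_t,\qquad 0\le t<T, \tag{1}$$

with $T\ge2$. Let $\widehat x_0=0$ and $\widehat x_{t+1}=A_t\widehat x_t+B_tu_t$. The purified outputs are $v_t=y_t-C_t\widehat x_t$. By [5, Proposition 3], the non-anticipative affine output-feedback laws are exactly the laws

$$u_t=h_t+\sum_{s\le t}H_{ts}v_s. \tag{2}$$

A law has *order at most $q$* if it can be implemented with a state $\chi_t\in\mathbf R^q$, $\chi_0=0$, such that $\chi_{t+1}$ and $u_t$ are time-dependent affine functions of $(\chi_t,y_t)$.

*Specifications.* Put $w_t=[x_t;u_t]$ and $d=[d_0;\dots;d_{T-1}]$. Specification $i$ concerns a linear form $f_iw_{t(i)}$ of a single stage. Under (2),

$$f_iw_{t(i)}=f_i\bar w_{t(i)}+\Omega_i(d-\bar d),$$

where $\bar w$ is the trajectory produced by given nominal data $\bar d$. Let $\mathcal D_1,\dots,\mathcal D_L$ be boxes in the space of $d$, each containing the origin and contained in the unit cube $\{\|d\|_\infty\le1\}$. Our problem is to minimize $\sigma$ over the laws (2) satisfying, for all $i$,

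$$\begin{array}{ll}(a)&\|\Omega_i\|_1\le\beta_i,\\ (b)&f_i\bar w_{t(i)}+\max_{d\in\mathcal D_1}\Omega_id\le b_i,\\ (c)&\max_{d\in\mathcal D_\ell}\Omega_id\le\alpha_{i\ell},\quad 2\le\ell\le L.\end{array} \tag{3}$$

Here $b_0=\sigma$, the other right hand sides are given, and $\beta_i>0$.

By [5, Corollary 1], conditions $(a)$ and $(b)$ together say that

$$f_iw_{t(i)}\le b_i+\beta_i\,\mathrm{dist}_{\|\cdot\|_\infty}(d,\bar d+\mathcal D_1)\qquad\forall d.$$

This is the CRC with normal range $\bar d+\mathcal D_1$ and global sensitivities $\beta_i$. The optional conditions $(c)$ express the partial and one-sided sensitivities of [5, Theorem 1], with Minkowski functions common to all constraints. An uncertain initial state is modelled by an extra first step. A loss summed over time is modelled by an extra, unmeasured state.

We say that the *stage size* is at most $n$ if $n$ bounds the dimensions of $x_t,u_t,y_t,d_t$, the number $L$, and the number of specifications at each instant.

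**Definition 1.** *A law is an $\epsilon$-solution at level $\sigma$ if it satisfies* (3) *after the right hand sides of specification $i$ are increased by $\epsilon\beta_i$, for every $i$.*

To satisfy hard constraints exactly, one first tightens the right hand sides by these amounts.

*Responses.* Replace $R_td_t$ and $D_td_t$ in (1) with arbitrary vectors $\xi_t$ and $\eta_t$. Let $\Phi_{ts}$ be the derivative of $w_t$ with respect to $[\xi_s;\eta_s]$ under the law (2). We call the block lower triangular matrix $\Phi$ the *response* of the law. A law is *$\Lambda$-bounded* if all entries of $\Phi$ and $\bar w$ are at most $\Lambda$ in absolute value.

### *2.2. Main results*

In the first two theorems, the stage size is at most $n$, $\epsilon\in(0,1]$, and $C=C(n,\epsilon)$ depends on nothing else.

**Theorem 1.** *If* (3) *is feasible at level $\sigma$, then it has an $\epsilon$-solution at level $\sigma$ of order at most $C\log T$. This controller needs at most $C\log T$ operations per step.*

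In particular, using only $(3.a)$, every peak-to-peak gain attained by a linear controller is attained within a factor $1+\epsilon$ by a controller of logarithmic order.

**Theorem 2.** *Let $\Lambda\ge2$ be a given bound on the absolute values of the entries of the matrices in* (1), *of $\bar d$, and of $f_i/\beta_i$, $b_i/\beta_i$ $(i\ne0$ for the latter$)$ and $\alpha_{i\ell}/\beta_i$. Assume that some $\Lambda$-bounded law is feasible for* (3), *and let $\sigma_\Lambda$ be the least level attained by such laws. There is a randomized algorithm which computes an $\epsilon$-solution at level $\sigma_\Lambda$, of order at most $C\log^CT$, in an expected number of at most*

$$C\,T\log^C(T\Lambda)$$

*operations of real arithmetic.*

**Theorem 3.** *For every integer $p\ge1$ there is a feasible instance of* (3), *of stage size $4$ and horizon $T=2^{p+1}(2p+1)+1$, in which every $\epsilon$-solution with $\epsilon=1/(25p^3)$ has order at least $2^p$.*

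Logarithms are to base 2.

## 3. Compressing chains of normed spaces

### *3.1. Preliminaries*

A *gauged space* is a finite-dimensional real vector space with sublinear functions $\gamma_0,\dots,\gamma_L$, where $\gamma_0=\|\cdot\|$ is a norm and $0\le\gamma_\ell\le\gamma_0$. Each $\gamma_\ell$ is then 1-Lipschitz. Subspaces inherit the gauges, and in a direct sum the gauges are added.

A linear map $S$ is an *$\epsilon$-map* if

$$\gamma_\ell(Sg)\le\gamma_\ell(g)+\epsilon\|g\|\qquad\forall g,\ \ell.$$

Given a subspace $\mathcal V\subset G$ and a linear map $P$ defined on $G$, an *$(\epsilon,\mathcal V,P)$-compression* is an $\epsilon$-map $S:G\to G$ which is the identity on $\mathcal V$ and satisfies $PS=P$.

Let $G_1,\dots,G_N$ be gauged spaces, called *stages*, with linear maps $p_s^-,p_s^+:G_s\to\mathbf R^h$. They define the *chain of width $h$*

$$G=\Big\{g\in\bigoplus_sG_s:\ p_s^+g_s=p_{s+1}^-g_{s+1},\ 1\le s<N\Big\}.$$

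A chain can itself be regarded as a stage, with $p^-g=p_1^-g_1$ and $p^+g=p_N^+g_N$.

**Proposition 1.** *Let $G$ be a chain of width $h$ whose stages have dimension at most $r$. Let $\dim\mathcal V\le m$, $\mathrm{rank}\,P\le m$ and $\epsilon\in(0,1]$. Then $G$ has an $(\epsilon,\mathcal V,P)$-compression whose rank is bounded by a computable function of $h,r,m,L,\epsilon$.*

In this section, "bounded" always refers to a bound of this kind. In particular, it does not depend on $N$ or on the maps $p_s^\pm$.

Recall that every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors whose coordinate functionals have unit norm. We first show that the equalities in the definition of a compression need only be achieved approximately.

**Lemma 1.** *Let $\{v^i\}$ be an Auerbach basis of $\mathcal V$, and $\{\varphi^i\}$ an Auerbach basis of the space of functionals vanishing on $\ker P$, each with at most $m$ elements. Let $S:G\to G$ be a $\delta$-map with*

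$$\|Sv^i-v^i\|\le\delta,\qquad\|\varphi^iS-\varphi^i\|\le\delta\qquad\forall i. \tag{4}$$

*Then there is an $((m+1)^2\delta,\mathcal V,P)$-compression of rank at most $\mathrm{rank}\,S+2m$.*

*Proof.* By the Hahn–Banach Theorem, there are unit functionals $v_i^*$ on $G$ biorthogonal to the $v^i$, and unit vectors $g^i$ biorthogonal to the $\varphi^i$. Put $\Pi g=\sum_iv_i^*(g)v^i$, $\Theta g=\sum_i\varphi^i(g)g^i$, and

$$S'=\mathbf I-(\mathbf I-\Theta)(\mathbf I-S)(\mathbf I-\Pi).$$

Since $\Pi$ is the identity on $\mathcal V$ and $P\Theta=P$, the map $S'$ fixes $\mathcal V$ and satisfies $PS'=P$. Expanding the product gives the rank bound. Finally,

$$S'-S=(\mathbf I-S)\Pi+\Theta(\mathbf I-S)(\mathbf I-\Pi)$$

has norm at most $m\delta+m(m+1)\delta$. □

### *3.2. Direct sums*

The next lemma is a vector-valued version of the averaging argument familiar from $L_1$ (cf. [16]).

**Lemma 2.** *Let $Y=\bigoplus_sG_s$ with $\dim G_s\le r$, and let $Q=\bigoplus_sQ_s$ for some subspaces $Q_s\subset G_s$. Given at most $m$ vectors $v^i$ and at most $m$ functionals $\varphi^i$ of norm at most $1$, there is a $\delta$-map $S:Y\to Y$ satisfying* (4) *and $SQ\subset Q$, whose rank is bounded in terms of $r,m,L,\delta$.*

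*Proof.* By John's Theorem, we can choose coordinates on $G_s$ in which $\|g\|_2\le\|g\|\le\sqrt r\|g\|_2$. After a rotation, $Q_s$ is spanned by the first few coordinate vectors. Choose $\mu_s>0$ with $\mu_s\ge\max_i\|v_s^i\|$ and $\sum_s\mu_s\le m+1$.

In these coordinates, the vectors $v_s^i/\mu_s$ and the components $\varphi_s^i$ of the functionals are bounded. The gauges $\gamma_{\ell s}$ of $G_s$ are homogeneous and $\sqrt r$-Lipschitz. Hence the indices can be divided into a bounded number of classes, such that $\dim G_s$ and $\dim Q_s$ are constant in each class and, for $s,s'$ in the same class,

$$\gamma_{\ell s}(g)\le\gamma_{\ell s'}(g)+\delta\|g\|_2,\quad \Big\|\frac{v_s^i}{\mu_s}-\frac{v_{s'}^i}{\mu_{s'}}\Big\|_2\le\frac{\delta}{\sqrt r(m+1)},\quad\|\varphi_s^i-\varphi_{s'}^i\|_2\le\delta.$$

For $s$ in a class $c$, set

$$(Sg)_s=\frac{\mu_s}{\sum_{s'\in c}\mu_{s'}}\sum_{s'\in c}g_{s'}.$$

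The rank of $S$ is at most $r$ times the number of classes, and $SQ\subset Q$. Sublinearity and the first inequality show that $S$ is a $\delta$-map. Further, $(Sv^i)_s/\mu_s$ is a weighted average of the $v_{s'}^i/\mu_{s'}$ over the class of $s$, and $(\varphi^iS)_s$ is a weighted average of the $\varphi_{s'}^i$. The other two inequalities therefore give (4). □

### *3.3. Loose and rigid chains*

Call a stage *$K$-loose* if it has a projection $\Pi$ such that

$$\mathrm{rank}\,\Pi\le1,\qquad\|\Pi\|\le K,\qquad p^-\Pi=0,\qquad\mathrm{rank}\,p^+(\mathbf I-\Pi)\le h-1.$$

Otherwise, call it *$K$-rigid*. We shall see that a chain can be narrowed at a loose stage. A rigid chain, on the other hand, is close to a direct sum enlarged by $h$ vectors.

**Lemma 3.** *For all $h\ge1$, $m$ and $\epsilon$ there is $K\ge1$ such that the conclusion of Proposition 1 holds for every chain which, regarded as a single stage, is $K$-rigid.*

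*Proof.* Put $K=h(1+1/\delta)$, with $\delta>0$ to be chosen small. The constants in $O(\cdot)$ below depend only on $h$.

$1^0$. The map $p^+$ is onto, since otherwise $\Pi=0$ would show that $G$ is loose. Equip $\mathbf R^h$ with the quotient norm $|y|=\min\{\|g\|:g\in G,\ p^+g=y\}$. We claim that

$$g\in G,\ p^-g=0\quad\Rightarrow\quad|p^+g|\le\|g\|/K. \tag{5}$$

If $g$ violates this, choose a functional $\varphi$ on $\mathbf R^h$ of norm $1/|p^+g|$ with $\varphi(p^+g)=1$. The projection $g'\mapsto\varphi(p^+g')g$ then shows that $G$ is loose.

Lift an Auerbach basis of $(\mathbf R^h,|\cdot|)$ to $h$ unit vectors of $G$, and let $E$ be their span. The coordinates of $e\in E$ in this basis are at most $|p^+e|$ in absolute value. Thus $\|e\|\le h|p^+e|$.

$2^0$. Let $Q_s=\ker p_s^-$. We claim that

$$e\in E,\ q\in Q_s,\ p_s^+q=p_s^+e_s\quad\Rightarrow\quad\|e\|\le\delta\|q\|. \tag{6}$$

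Indeed, $(0,\dots,0,q,e_{s+1},\dots,e_N)$ belongs to $G$, is annihilated by $p^-$, and has the same image as $e$ under $p^+$. By (5), $\|e\|\le h(\|q\|+\|e\|)/K$, which is (6).

Taking $q=0$ shows that each map $e\mapsto p_s^+e_s$ is injective on $E$, and hence is a bijection onto $\mathbf R^h$. By (5), the same is true of $e\mapsto p^-e$.

$3^0$. Given $g\in G$, define $e^0,\dots,e^N\in E$ by $p^-e^0=p^-g$ and $p_s^+e_s^s=p_s^+g_s$. Put $q_s=g_s-e_s^{s-1}$. Then $q_s\in Q_s$, and (6) gives $\|e^s-e^{s-1}\|\le\delta\|q_s\|$. Also, $\|e^N\|\le h\|g\|$.

Let $Y=\bigoplus_sG_s$ and $Q=\bigoplus_sQ_s$, and define the linear map

$$\mathcal Tg=e^N+q\in E+Q\subset Y,\qquad q=(q_1,\dots,q_N).$$

Since $(\mathcal Tg-g)_s=\sum_{j\ge s}(e^j-e^{j-1})_s$, summation over $s$ yields

$$\|\mathcal Tg-g\|\le\sum_j\|e^j-e^{j-1}\|\le\delta\|q\|.$$

It follows that $\|q\|\le(h+1)\|g\|+\delta\|q\|$, and so

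$$\|\mathcal Tg-g\|=O(\delta)\|g\|. \tag{7}$$

For small $\delta$, $\mathcal T$ is therefore injective. It is also onto $E+Q$. Given $e^N$ and $q$, determine $e^{N-1},\dots,e^0$ successively from $p_s^+(e^s-e^{s-1})_s=p_s^+q_s$, and put $g_s=e_s^{s-1}+q_s$. Then $g\in G$ and $\mathcal Tg=e^N+q$.

$4^0$. Take the bases $\{v^i\}$ and $\{\varphi^i\}$ of Lemma 1, and extend the $\varphi^i$ to $Y$ with the same norms. Apply Lemma 2 to these vectors and functionals, together with the basis of $E$. With the resulting map $S$, define

$$S_1g=\mathcal T^{-1}(e^N+Sq).$$

This makes sense because $SQ\subset Q$, and $\mathrm{rank}\,S_1\le h+\mathrm{rank}\,S$. From $\|Se^N-e^N\|\le h\delta\|g\|$ and (7), we get $\|S_1g-Sg\|=O(\delta)\|g\|$. Thus $S_1:G\to G$ satisfies the assumptions of Lemma 1 with $O(\delta)$ in place of $\delta$. It remains to choose $\delta$ small in terms of $h,m,\epsilon$. □

### *3.4. Proof of Proposition 1*

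We use induction on $h$, with all the other parameters arbitrary. The case $h=0$ follows from Lemmas 1 and 2. Let $h\ge1$, and take $K$ from Lemma 3 for the parameters $h$, $m+2h$ and $\epsilon$.

*Making the stages loose.* Partition the stages from left to right into windows. Each window is the shortest initial segment of the remaining stages whose chain is $K$-loose. If there is no such segment, the remaining stages form the last window. For a window $W$, let $W'$ be $W$ without its last stage. Then $W'$ is empty or its chain is $K$-rigid.

Regard $P$ as a map into $\mathbf R^m$ and extend it linearly to $\bigoplus_sG_s$. On the chain of each $W'$, Lemma 3 gives an $\epsilon$-map of bounded rank which

- fixes the restriction of $\mathcal V$ to $W'$ and, if $W$ is loose, the restriction of the range of its projection $\Pi_W$;
- preserves the two end maps $p^\pm$ of $W'$ and the contribution of $W'$ to $P$.

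Use these maps on the sets $W'$ and the identity on the other stages. The result is an $(\epsilon,\mathcal V,P)$-compression $S^0$ of $G$, possibly of large rank.

The range of $S^0$ lies in a chain $G'\subset G$ whose stages are the images of the chains of the windows. These stages have dimension at most some bounded $r'$. The image of a loose window contains the range of $\Pi_W$, so it is still $K$-loose. Thus all stages of $G'$, except possibly the last, are $K$-loose. We index them again by $s$ and denote their projections by $\Pi_s$.

*Reducing the width.* We cut at regularly spaced stages and average over the shifts, as in [3]. Let $\kappa=\lceil2K/\epsilon\rceil$ and fix a residue $a$ modulo $\kappa$. At every stage $s\equiv a$ other than the last, write $g_s=g_s'+g_s''$ with $g_s''=\Pi_sg_s$. Define new gauges $\gamma_\ell^a$ on $G'$ by replacing $\gamma_{\ell s}(g_s)$ with $\gamma_{\ell s}(g_s')+\gamma_{\ell s}(g_s'')$ at these stages. Each replacement adds between $0$ and $2K\|g_s\|$, so

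$$\gamma_\ell\le\gamma_\ell^a,\qquad\frac1\kappa\sum_a\gamma_\ell^a(g)\le\gamma_\ell(g)+\epsilon\|g\|. \tag{8}$$

The equations of the chain which involve a split stage become

$$p_{s-1}^+g_{s-1}=p_s^-g_s',\qquad p_s^+g_s'=p_{s+1}^-g_{s+1}-p_s^+g_s''. \tag{9}$$

The left hand side of the second equation lies in a fixed subspace of dimension at most $h-1$. Group the variables $(g_s'',g_{s+1},\dots,g_{s+\kappa}')$ between consecutive splits into one stage, with shorter groups at the two ends. Within a group, impose its internal equations, and require the right hand side of the second equation in (9) to lie in that subspace. This represents $(G',\gamma^a)$ as a chain of width $h-1$ with stages of dimension at most $(\kappa+1)r'$.

By induction, $(G',\gamma^a)$ has an $(\epsilon,\mathcal V,P)$-compression $S_a$ of bounded rank. By (8), their average $\bar S$ satisfies

$$\gamma_\ell(\bar Sg)\le\frac1\kappa\sum_a\big[\gamma_\ell^a(g)+\epsilon\gamma_0^a(g)\big]\le\gamma_\ell(g)+3\epsilon\|g\|.$$

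Hence $\bar SS^0$ is a $(7\epsilon,\mathcal V,P)$-compression of $G$ of bounded rank. Rescaling $\epsilon$ completes the induction. □

## 4. Controllers of logarithmic order

In this section and the next, we scale the specifications so that $\beta_i=1$. We also take $T=2^\Delta$, by setting the irrelevant matrices $A_{T-1},B_{T-1},R_{T-1}$ to zero and appending steps with zero matrices. It suffices to prove the theorems with a constant multiple of $\epsilon$ in place of $\epsilon$.

### *4.1. Responses revisited*

The following is a finite-horizon form of the system level parameterization [17, 2].

**Proposition 2.** *A block lower triangular matrix $\Phi$ is the response of a law* (2) *if and only if, for all $s\le t$ for which the terms are defined,*

$$\begin{array}{ll}[\mathbf I,0]\Phi_{ss}=0,\quad&[\mathbf I,0]\Phi_{t+1,s}=[A_t,B_t]\Phi_{ts}+1_{t=s}[\mathbf I,0],\\[2pt] \Phi_{tt}[\mathbf I;0]=0,&\Phi_{t,s-1}[\mathbf I;0]=\Phi_{ts}[A_s;C_s]+1_{t=s}[\mathbf I;0].\end{array} \tag{10}$$

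*In this case $H_{ts}$ is the lower right block of $\Phi_{ts}$.*

*Proof.* The first line is the state equation. For the second, note that $e_t=x_t-\widehat x_t$ satisfies $e_{t+1}=A_te_t+\xi_t$, and that $v_t=C_te_t+\eta_t$. Adding a vector $z$ to $\xi_{s-1}$ therefore has the same effect as adding $[A_s;C_s]z$ to $[\xi_s;\eta_s]$, except that it also adds $z$ to $x_s$. The same formulas identify $H_{ts}$.

Conversely, given the lower right blocks, the second line of (10) determines all control rows of $\Phi$, and the first line then determines the state rows. A solution of (10) thus coincides with the response of the law defined by its lower right blocks. □

For any $H$, the offsets $h_t$ can be chosen to produce any trajectory $\bar w$ of (1) with $d=\bar d$. We may therefore treat $\Phi$ and $\bar w$ as independent variables.

*Gauges.* Fix a feasible law with response $\Phi$, and let $\Lambda$ bound this law and the data as in Theorem 2. For Theorem 1, any sufficiently large $\Lambda$ will do. Put $\nu=\epsilon/(4n^2T\Lambda^2)$ and write $\mathcal D_\ell=\prod_s\mathcal D_{\ell s}$. For a row vector $g$, define

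$$\gamma_{0s}(g)=\|g[R_s;D_s]\|_1+\nu\|g\|_1,\qquad\gamma_{\ell s}(g)=\max_{d\in\mathcal D_{\ell s}}g[R_s;D_s]d\quad(\ell\ge1).$$

For a row extending over several instants, $\gamma_\ell$ is the sum of these gauges, and $\|\cdot\|=\gamma_0$.

The *test rows* at instant $t$ are the $f_i$ with $t(i)=t$, together with $\nu$ times the coordinate functionals of $w_t$. A test row acts on the $t$-th block row of a matrix. The maxima in (3) equal $\gamma_\ell(f_i\Phi)$, and $\|\Omega_i\|_1\le\gamma_0(f_i\Phi)$; both facts hold for every law. For our fixed law, $(3.a)$ and the choice of $\nu$ give

$$\|f\Phi\|\le1+\epsilon\qquad\text{for every test row }f. \tag{11}$$

### *4.2. Proof of Theorem 1*

We use the standard partition from the theory of hierarchical matrices [14]. A *block* is a pair $(J,I)$, where $I$ and $J$ are the left and right halves of a dyadic interval of instants. The rectangles $J\times I$ partition $\{(t,s):s<t\}$. Each instant belongs to $I\cup J$ for exactly $\Delta$ blocks.

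Define spaces of columns and rows by

$$\begin{aligned}F_J&=\{(w_t)_{t\in J}:\ [\mathbf I,0]w_{t+1}=[A_t,B_t]w_t\ \text{ whenever }t,t+1\in J\},\\ G_I&=\{(g_s)_{s\in I}:\ g_s[\mathbf I;0]=g_{s+1}[A_{s+1};C_{s+1}]\ \text{ whenever }s,s+1\in I\}.\end{aligned}$$

For $J=\{t_1,\dots,t_2\}$ and $I=\{s_1,\dots,s_2\}$, define the *boundary values*

$$\partial_Jw=\big([\mathbf I,0]w_{t_1},\ [A_{t_2},B_{t_2}]w_{t_2}\big),\qquad g\partial_I=\big(g_{s_1}[A_{s_1};C_{s_1}],\ g_{s_2}[\mathbf I;0]\big).$$

Call a matrix $\Psi$ on $J\times I$ *admissible* if its columns lie in $F_J$ and its rows lie in $G_I$.

The equations of (10) inside a rectangle say exactly that the corresponding submatrix $\Psi$ is admissible. The remaining equations involve $\Psi$ only through $\partial_J\Psi$ and $\Psi\partial_I$. Consequently, *replacing $\Psi$ with any admissible matrix having the same boundary values again gives a response.*

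The space $G_I$ is a chain of width at most $n$, with stages of dimension at most $2n$. Let $\mathcal V$ be spanned by the rows of $\partial_J\Psi$, and let $Pg=g\partial_I$. Proposition 1 provides a compression of rank at most $k=k(n,\epsilon)$. Apply it to every row of $\Psi$.

All linear relations among the rows survive, so the new matrix is admissible. It has the same $\partial_J\Psi$ because $\mathcal V$ is fixed, and the same $\Psi\partial_I$ because $P$ is preserved.

Doing this in all blocks gives a response $\Phi'$ whose blocks have rank at most $k$. The gauges add over the disjoint blocks met by a row. Hence (11) gives, for every test row $f$,

$$\gamma_\ell(f\Phi')\le\gamma_\ell(f\Phi)+\epsilon\|f\Phi\|\le\gamma_\ell(f\Phi)+2\epsilon,\qquad\|f\Phi'\|\le1+3\epsilon. \tag{12}$$

Together with the original $\bar w$, this defines a $3\epsilon$-solution at the original level.

To implement it, factor the coefficients in each block as $H_{ts}=U_tV_s$, with inner dimension at most $k$. During $I$, accumulate $\sum_sV_sv_s$ in a register. During $J$, add $U_t$ times this register to the control, and afterwards discard the register. Exactly $\Delta$ registers are in use at any instant. Including $\widehat x_t$, the order is at most $n+k\Delta$, and a step costs $O(n^2+nk\Delta)$ operations. Since $k$ does not depend on $\Lambda$, Theorem 1 follows. □

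*Remark 1.* This proof does not use the fact that the $\mathcal D_{\ell s}$ are boxes. Theorem 1 remains valid for arbitrary compact convex sets $\mathcal D_{\ell s}$ which contain the origin and lie in the unit cube.

## 5. Processing (3) in nearly linear time

The compressions of Section 4 depend on the unknown law. We now construct, from the data alone, a small linear program which contains the compressed law. In this section $n$ and $\epsilon$ are fixed, all constants may depend on them, and "polylogarithmic" means $O(\Delta^{O(1)})$.

### *5.1. Normalizing the boundary values*

Equip $F_J$ with the norm $\|w\|=\max_f|fw|$, where $f$ runs through the test rows in $J$. A *frame* for $F_J$ or $G_I$ is a list of elements of norm at most $1$ with two properties:

- their boundary values form a basis of the space of all boundary values;
- in this basis, the boundary value of any element of norm at most $1$ has coordinates in $[-2,2]$.

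**Lemma 4.** *Frames for all dyadic intervals can be computed in $T\,\mathrm{polylog}\,T$ operations.*

*Proof.* We alternately merge and prune point sets, as is customary in geometric approximation [1]. Let $\rho=1/(2\Delta)$. For each dyadic interval of length $2^j$, we construct a symmetric set $\mathcal N$ of polylogarithmically many elements of the unit ball such that

$$\partial(\text{unit ball})\subset(1+\rho)^{j+1}\,\mathrm{Conv}\,\partial\mathcal N.$$

First form a symmetric set of candidates. For a single instant, take the vertices of the unit ball. For a longer interval, let $\mathcal N',\mathcal N''$ be the sets of its two halves. In the cases of $F_J$ and $G_I$, respectively, consider the polytope

$$\mathrm{Conv}\,\partial\mathcal N'\times\mathrm{Conv}\,\partial\mathcal N''\quad\text{or}\quad\mathrm{Conv}\big((\partial\mathcal N'\times\{0\})\cup(\{0\}\times\partial\mathcal N'')\big).$$

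Intersect it with the subspace on which the two boundary values at the midpoint agree. The dimension is at most $4n$, so exhaustive search finds the vertices, with their representations as convex combinations, in polylogarithmic time. Each vertex yields an element of the unit ball of the whole interval. These elements and their negatives are the candidates. They satisfy the required inclusion with factor $(1+\rho)^j$.

Among the boundary values of the candidates, choose a basis of their span with maximal volume. By Cramer's rule, all candidates have coordinates in $[-1,1]$ in this basis. Since $(1+\rho)^\Delta<2$, the chosen candidates form a frame.

For $\mathcal N$, keep the frame, one candidate from each occupied cell of a coordinate grid with mesh $\rho/(2n)$, and the negatives of all these. Every candidate is within $\ell_1$-distance $\rho$ of a retained one in these coordinates. Thus pruning costs at most a further factor $1+\rho$.

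Writing out the elements takes polylogarithmic time per instant at each of the $\Delta+1$ levels. □

Fix a block $(J,I)$. Let the columns of $E_J$ be the frame of $F_J$, and the rows of $E_I$ the frame of $G_I$. Write $P_Jw$ and $gP_I$ for the coordinates of boundary values, so that $P_JE_J=\mathbf I$ and $E_IP_I=\mathbf I$.

The *traces* of an admissible $\Psi$ are $X=P_J\Psi$ and $Y=\Psi P_I$. They determine its boundary values:

$$\partial_J\Psi=\partial_JE_JX,\qquad\Psi\partial_I=YE_I\partial_I. \tag{13}$$

They also form a *compatible pair*, meaning that the rows of $X$ lie in $G_I$, the columns of $Y$ lie in $F_J$, and $XP_I=P_JY$. For a matrix with rows in $G_I$, the symbol $\|\cdot\|$ denotes the largest norm of a row. For a matrix with columns in $F_J$, it denotes the largest norm of a column.

Conversely, every compatible pair is the pair of traces of the admissible matrix

$$\mathcal P(X,Y)=E_JX+YE_I-E_J(XP_I)E_I,$$

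as one checks by multiplying by $P_J$ and $P_I$. This is a version of Coons' interpolation formula [8]. The matrix has rank at most $4n$. A frame has at most $2n$ elements, so for every test row $f$,

$$\|f\mathcal P(X,Y)\|\le2n\|X\|+2n\|Y\|+8n^2\|X\|\le12n^2\max\{\|X\|,\|Y\|\}. \tag{14}$$

### *5.2. A linear program for one block*

The traces of a product $UV$ are $(P_JU)V$ and $U(VP_I)$. They become linear in $U,V$ once the two small matrices $P_JU$ and $VP_I$ are known. We enumerate these matrices, as well as the gauges on the row space of $V$, and combine the cases by Balas' disjunctive formulation [4].

Let $k$ be as in Section 4, and set

$$\theta=\lceil(2k+1)/\epsilon\rceil^{-1},\qquad\delta=\lceil200n^2k\Delta/\epsilon\rceil^{-1}.$$

A *type* $\tau$ consists of

- an integer $r$ with $0\le r\le k$;
- numbers $\Gamma^\tau_{\ell z}\in\theta\mathbf Z\cap[0,r]$, indexed by $0\le\ell\le L$ and by row vectors $z\in(\theta\mathbf Z\cap[-1,1])^r$;
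- matrices $M_\tau$ with $r$ columns and $N_\tau$ with $r$ rows, of the sizes of $P_JU$ and $VP_I$, with entries in $\delta\mathbf Z\cap[-8,8]$.

The number $\Sigma$ of types is polylogarithmic. Indeed, $\theta$ does not depend on $T$, and only a bounded number of entries use the mesh $\delta$.

The variables of the block are a compatible pair $(X,Y)$ and, for every type, the following: a number $\pi_\tau$; a matrix $U_\tau$ with $r$ columns in $F_J$; a matrix $V_\tau$ with $r$ rows in $G_I$; and numbers $m_{\tau fz}$, where $f$ is a test row in $J$. The constraints are

$$\begin{array}{ll}(a)&\pi_\tau\ge0,\quad\sum_\tau\pi_\tau=1,\\ (b)&\|V_\tau\|\le\pi_\tau,\quad\gamma_\ell(zV_\tau)\le\pi_\tau\Gamma^\tau_{\ell z},\\ (c)&fU_\tau=\sum_zm_{\tau fz}z,\quad m_{\tau fz}\ge0,\quad\sum_zm_{\tau fz}\le8\pi_\tau,\\ (d)&|P_JU_\tau-\pi_\tau M_\tau|\le\delta\pi_\tau,\quad|V_\tau P_I-\pi_\tau N_\tau|\le\delta\pi_\tau\quad\text{entrywise},\\ (e)&\|X-\sum_\tau M_\tau V_\tau\|\le k\delta,\quad\|Y-\sum_\tau U_\tau N_\tau\|\le8k\delta.\end{array} \tag{15}$$

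The *loads* are the linear forms $\mathrm{ld}_\ell(f)=\sum_{\tau,z}m_{\tau fz}\Gamma^\tau_{\ell z}$.

**Proposition 3.** (i) *Let $\Psi$ be admissible, of rank at most $k$, with $\|f\Psi\|\le4$ for all test rows. Then* (15) *has a solution in which $X,Y$ are the traces of $\Psi$ and*

$$\mathrm{ld}_\ell(f)\le\gamma_\ell(f\Psi)+\epsilon\|f\Psi\|.$$

(ii) *Let $0<\lambda\le1/\Sigma$. Suppose that all equations of the block hold exactly and that the inequalities in* (15) *hold within $\lambda^2$. Then one can construct, in factored form, an admissible $\Psi$ of rank at most $k\Sigma+4n$, with traces $X,Y$, such that*

$$\gamma_\ell(f\Psi)\le\mathrm{ld}_\ell(f)+\epsilon/\Delta+O(\Sigma\lambda).$$

*Proof.* (i): Write $\Psi=UV$, where the rows of $V$ are an Auerbach basis of the row space of $\Psi$. The columns of $U$ lie in $F_J$, and

$$\|y\|_\infty\le\|yV\|\le\|y\|_1\qquad\forall y.$$

In particular, $\|U\|\le4$. By the frame property, the entries of $P_JU$ and $VP_I$ lie in $[-8,8]$. Round them to the grid to obtain $M_\tau,N_\tau$, and round $\gamma_\ell(zV)$ upwards to obtain $\Gamma^\tau_{\ell z}$.

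For this type put $\pi_\tau=1$, $U_\tau=U$ and $V_\tau=V$, and set the variables of all other types to zero. Conditions $(a)$, $(b)$, $(d)$ and $(e)$ follow directly.

For $y=fU$, write $y=\|y\|_\infty z+y'$, where $z$ is a grid vector and $\|y'\|_1\le k\theta\|y\|_\infty$. Expand $y'$ with nonnegative coefficients in the signed coordinate vectors, for which $\Gamma^\tau_{\ell z}\le1$. This gives the numbers in $(c)$, and their sum is at most $4(1+k\theta)\le8$. Finally,

$$\mathrm{ld}_\ell(f)\le\|y\|_\infty\big(\gamma_\ell(zV)+\theta\big)+\|y'\|_1\le\gamma_\ell(yV)+(2k+1)\theta\|yV\|,$$

which is the required bound.

(ii): First suppose that all inequalities hold exactly. Then $\|U_\tau\|\le8\pi_\tau$ and $\|V_\tau\|\le\pi_\tau$, so types with $\pi_\tau=0$ contribute nothing. Put

$$\Psi^0=\sum_{\pi_\tau>0}U_\tau V_\tau/\pi_\tau.$$

This matrix is admissible. By $(b)$, $(c)$ and sublinearity, $\gamma_\ell(f\Psi^0)\le\mathrm{ld}_\ell(f)$. By $(d)$ and $(e)$,

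$$\|X-P_J\Psi^0\|\le2k\delta,\qquad\|Y-\Psi^0P_I\|\le16k\delta.$$

These two differences form a compatible pair. Set

$$\Psi=\Psi^0+\mathcal P(X-P_J\Psi^0,\ Y-\Psi^0P_I).$$

Its traces are exactly $X,Y$. By (14), the correction increases each gauge of $f\Psi^0$ by at most $192n^2k\delta\le\epsilon/\Delta$.

In the inexact case, include in $\Psi^0$ only the types with $\pi_\tau\ge\lambda$. For an omitted type, the quantities $|\pi_\tau|$, $|m_{\tau fz}|$, $\|U_\tau\|$ and $\|V_\tau\|$ are $O(\lambda)$. For a retained type, $\pi_\tau\le2$, and the inequalities $(b)$–$(d)$, divided by $\pi_\tau$, hold within $\lambda$. Thus each type changes the preceding estimates by $O(\lambda)$. Admissibility and compatibility use only equations, so they remain exact. □

### *5.3. Proof of Theorem 2*

We use the following result of Dong, Lee and Ye [11, Theorem 1.1].

> Consider $\min\{c'x:\ \mathsf Ax=\mathsf b,\ \underline x\le x\le\overline x\}$, with $N$ variables and $\mathsf A$ of full row rank. Join two rows of $\mathsf A$ by an edge when they share a variable, and suppose that a tree decomposition of this graph of width $\omega$ is given. Let $R=\|\overline x-\underline x\|_2$, and suppose that some feasible point satisfies all the bounds with margin $r>0$. For $0<\varepsilon\le1/2$, a feasible point whose objective is within $\varepsilon\|c\|_2R$ of the optimum can be found in expected time $\widetilde O(N\omega^2\log(R/(\varepsilon r)))$.

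Here $\widetilde O$ suppresses polylogarithmic factors.

*Assembling the program.* The variables are those of all blocks, the diagonal blocks $\Phi_{tt}$, the nominal trajectory $\bar w$, and $\sigma$. We minimize $\sigma$ subject to

1. the constraints of every block;
2. the nominal dynamics, and all equations of (10) which are not internal to a block, expressed through the traces by (13);
3. the specifications (3), with right hand sides increased by $7\epsilon$, and with $\|\Omega_i\|_1$ (for $\ell=0$) and the maxima (for $\ell\ge1$) replaced by

$$\gamma_{\ell t}(f_i\Phi_{tt})+\sum_{(J,I):\,t\in J}\mathrm{ld}^{(J,I)}_\ell(f_i),\qquad t=t(i).$$

All gauges are polyhedral. An inequality involving a gauge on $G_I$ can be written with one auxiliary variable and a bounded number of linear inequalities per instant, followed by one summing inequality. The result is a linear program of size $S=T\,\mathrm{polylog}\,T$.

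Compress a $\Lambda$-bounded law of level $\sigma_\Lambda$ as in Section 4. By (12) and Proposition 3(i), it gives a feasible point of this program with $\sigma=\sigma_\Lambda$. The coordinates and slacks of this *reference point* are at most $(T\Lambda)^{O(1)}$ in absolute value. Indeed, its matrices $X,Y,U_\tau,V_\tau$ have bounded norms, and our norms dominate $\nu$ times every entry.

*Bounding the width.* Assign each component of a trajectory, each $m_{\tau fz}$ and each auxiliary variable to its own instant, and assign $\sigma$ to $t(0)$. Replace $\pi_\tau$ with one copy at each instant of $I\cup J$, requiring consecutive copies to agree. There are now two kinds of constraints:

- polylogarithmically many per instant, each involving at most two consecutive instants;
- polylogarithmically many per block, each involving only instants of $I\cup J$.

The equations joining different blocks are of the first kind. An equation from the first line of (10) involves only $s$-th components of traces $X$ and possibly $\Phi_{ss}$. One from the second line involves only $t$-th components of traces $Y$ and possibly $\Phi_{tt}$.

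For each instant $t$, form the bag of constraints whose first and last instants enclose $t$. These bags form a path decomposition of polylogarithmic width.

*Solving the program.* Choose $\lambda=c/S$, where $c>0$ is a sufficiently small constant. Relax every linear inequality by $\lambda^2/S$ and give it its own slack variable. Bound all variables by a sufficiently large $(T\Lambda)^{O(1)}$, keeping the slacks nonnegative. The reference point now satisfies all bounds with margin at least $\lambda^2/S$.

To obtain full row rank, perform symmetric Gaussian elimination on $\mathsf A\mathsf A'$ along the path decomposition. A zero pivot identifies a redundant equation, which we delete. This takes $T\,\mathrm{polylog}\,T$ operations.

The quoted theorem now gives, in expected time $T\,\mathrm{polylog}(T\Lambda)$, a point with $\sigma\le\sigma_\Lambda+\epsilon$. It satisfies all equations exactly, and it satisfies (15) and the relaxed specifications within $\lambda^2$.

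Apply Proposition 3(ii) in every block. The assembled matrix satisfies (10), so it is the response of a law. A row meets at most $\Delta$ blocks, so its gauges exceed their modelled values by at most $\epsilon+O(S\lambda)$. For small $c$, the law is therefore a $10\epsilon$-solution at level $\sigma_\Lambda$.

Its blocks are given in factored form and have polylogarithmic rank. The register construction of Section 4 implements it with polylogarithmic order. One run on the nominal data determines the offsets $h_t$. □

## 6. Example: the dependence on the accuracy

We now prove Theorem 3. The idea is to create exponentially many shapes of disturbance which the controller must keep apart.

*The instance.* Let $r_j=(\cos\frac{\pi j}{4p},\sin\frac{\pi j}{4p})$ for $1\le j\le4p$. These vectors form $2p$ orthonormal pairs. Put $N=2^p\le\binom{2p}{p}$, and choose distinct index sets $S_1,\dots,S_N$, each a union of $p$ pairs. Define the polygons

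$$K_a=\sum_{j\in S_a}[-r_j,r_j].$$

The state is $(x,x')\in\mathbf R^2\times\mathbf R^2$.

In the first phase, controls have no effect. For each $b=1,\dots,N$, there are $2p$ unmeasured steps $x\leftarrow x+r_jd_{bj}$, $j\in S_b$, followed by a step at which $x$ is measured exactly. The measurements are thus equivalent to the vectors $\xi_b=\sum_{j\in S_b}r_jd_{bj}$.

In the second phase, there are no disturbances or measurements. For each $a=1,\dots,N$, one step performs $x\leftarrow x-u_a$ and $x'\leftarrow u_a$. It is followed by $2p$ idle steps, indexed by $j\in S_a$. At step $j$, we bound the sensitivity of $\langle r_j^\perp,x'\rangle$ by $\max_{y\in K_a}\langle r_j^\perp,y\rangle$, where $r_j^\perp$ is a unit normal to $r_j$. At a final instant, we bound the sensitivity of each coordinate of $x$ by $\epsilon/2$.

Only $(3.a)$ matters here: take $L=1$, $\mathcal D_1=\{0\}$, $\bar d=0$, $f_0=0$, and $b_i=0$ for $i\ne0$. The law $u_a=\xi_a$ is feasible.

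*Proof of Theorem 3.* The linear part of any affine law has the form $u_a=\sum_bW_{ab}\xi_b$, with $2\times2$ matrices $W_{ab}$. The $2N\times2N$ matrix $W$ factors through the controller's state at the start of the second phase. It therefore suffices to show that $\mathrm{rank}\,W\ge N$.

The vectors $\pm r_j^\perp$, $j\in S_a$, are the edge normals of $K_a$. An $\epsilon$-solution consequently satisfies

$$\sum_bW_{ab}K_b\subset(1+\epsilon)K_a,\qquad\sum_b\sum_{j\in S_b}\Big\|r_j-\sum_aW_{ab}r_j\Big\|_2\le2\epsilon. \tag{16}$$

Let $\|\cdot\|_{(a)}$ be the norm with unit ball $\mathrm{Conv}\{\pm r_j:j\in S_a\}$. Every polygonal norm in the plane is a sum of absolute values of linear forms, because its dual ball is a sum of segments. Comparing support functions in the first relation of (16) thus gives

$$\sum_b\sum_{j\in S_b}\|W_{ab}r_j\|_{(a)}\le2p(1+\epsilon).$$

Sum this over $a$ and use the second relation of (16):

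$$\sum_{a,b}\sum_{j\in S_b}\Big[\|W_{ab}r_j\|_{(a)}-\langle r_j,W_{ab}r_j\rangle\Big]\le2p\epsilon N+2\epsilon\le3p\epsilon N. \tag{17}$$

Every term is nonnegative, since $\|\cdot\|_{(a)}\ge\|\cdot\|_2$. If $j\notin S_a$, then $\langle r_j,g\rangle\le\cos(\frac{\pi}{4p})\|g\|_{(a)}$ for all $g$, and so the corresponding term is at least $\|W_{ab}r_j\|_2/(4p^2)$.

Let $\|\cdot\|_*$ denote the sum of singular values. For a $2\times2$ matrix $Z$ and an orthonormal pair $r,r'$, we have $\|Z\|_*\le\|Zr\|_2+\|Zr'\|_2$. When $a\ne b$, the set $S_b\setminus S_a$ contains such a pair. Hence (17) and (16) imply

$$\sum_{a\ne b}\|W_{ab}\|_*\le12p^3\epsilon N,\qquad\sum_b\Big\|\mathbf I-\sum_aW_{ab}\Big\|_*\le2\epsilon.$$

With $\epsilon=1/(25p^3)$, it follows that

$$\|W-\mathbf I\|_*\le24p^3\epsilon N+2\epsilon\le N.$$

The matrix $W-\mathbf I$ has at least $\dim\ker W$ singular values which are at least $1$. Thus $\dim\ker W\le N$, and $\mathrm{rank}\,W\ge N$. □

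*Remark 2.* The example shows that the constant in Theorem 1 must grow at least exponentially in $\epsilon^{-1/3}$. We do not know its true growth, or whether the factor $\log T$ can be removed.
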